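# Wavefunction Flows with Optimal Precision Scaling: Query Bounds for Qsamples of Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow model transports a simple probability distribution into a complicated one along a learned velocity field. Layden et al. showed that a coherent encoding (qsample) of the output can be prepared to error $\epsilon$ in $O(d^6T^{2+2/s}\epsilon^{-1-2/s})$ timesteps. Here $d$ is the dimension, $T$ is the duration, and the field must be conservative with smoothness $s=\Omega(d)$. We give an algorithm that needs $\tilde O(d^{2/3}T^{1+1/(3s)}\epsilon^{-1/(3s)})$ queries in the same setting. It also applies to non-conservative fields, and two spatial derivatives suffice in every dimension. If the wavefunction has $\sigma$ derivatives in space and the velocity along trajectories has $\alpha$ derivatives in time, the cost scales as $\epsilon^{-1/(\sigma(\alpha+1))}$ up to logarithms. We prove that this exponent is optimal, even for drawing one ordinary sample, and that classical samplers need a strictly larger exponent in the worst case. For flows with analytic trajectories, the number of queries is nearly linear in $T$ and polylogarithmic in $d$ and $1/\epsilon$.

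## I. Introduction

Many generative models for continuous data produce a sample by solving an ordinary differential equation (ODE) from a random starting point [2]. The right-hand side is a learned velocity field, and evaluating it dominates the cost. It is therefore natural to count these evaluations, or *queries*.

A quantum computer can aim for a stronger output, namely the *qsample*, whose amplitudes are the square roots of the probabilities [3]. Layden, Sweke, Havlíček, Chowdhury and Neklyudov [1] observed that the qsample of a flow model obeys a Schrödinger equation, and called its dynamics a *wavefunction flow*. Their Theorems 1 and 2 together prepare the final qsample to error $\epsilon$ using

$$O\!\left(d^{6}\,T^{2+2/s}\,\epsilon^{-1-2/s}\right) \tag{1}$$

queries. The velocity must be the gradient of a potential, and both the potential and the wavefunction need $2s+2$ derivatives, with $s\ge (d+7)/4$. However smooth the model is, this bound is at least linear in $1/\epsilon$.

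We determine the optimal dependence on precision for this task. With spatial smoothness $\sigma$ and temporal smoothness $\alpha$, as defined in Section IV, the query complexity is

$$\tilde\Theta\!\left(\epsilon^{-\frac{1}{\sigma(\alpha+1)}}\right) \tag{2}$$

when the other parameters are fixed. Thus the two kinds of smoothness multiply. A velocity field that is $\mathsf C^m$ jointly in space and time costs $\tilde O(\epsilon^{-1/(m^2-1)})$ queries, so a $\mathsf C^2$ field already gives $\epsilon^{-1/3}$. The algorithm is polynomial in $d$, and in the setting of Ref. [1] it lowers all three exponents in Eq. (1).

The algorithm splits the velocity into the velocity of a classical numerical integrator and a small residual. The first part acts on wavefunctions by a change of variables, which we implement with a number of queries polylogarithmic in the dimension and precision. Only the residual is treated by Hamiltonian simulation. The integrator therefore needs to be accurate only on the scale of the shortest wavelength that matters in the wavefunction, which can be much larger than $\epsilon$.

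Our lower bounds also apply to ordinary sampling. They show that, for finitely smooth black-box flows, a qsample can be prepared with polynomially fewer queries than a classical algorithm needs for one sample of the same accuracy.

## II. Background

### A. Qsamples

As in Ref. [1], we work on the torus $\mathbb T^d$ of edge length $L$, with a uniform grid of $N$ points per axis, where $N$ is a power of two. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ for Hilbert space and operator norms. We set $\|f\|_{\mathsf H^1}^2=\|f\|^2+\|\nabla f\|^2$.

Let $J:\mathbb C^{N^d}\to \mathsf L^2(\mathbb T^d)$ be the isometry that sends $|x\rangle$ to the normalized indicator of the grid cell centered at $x$. The Poincaré inequality on each cell gives

$$\|f-JJ^\dagger f\|\le (L/N)\,\|\nabla f\|. \tag{3}$$

On a fine grid, the vector $J^\dagger\sqrt p$ of scaled cell averages thus represents the qsample of a density $p$. Ref. [1] uses point values instead, and Corollary 1 below covers that convention.

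Gaussian qsamples can be prepared efficiently [4, 5]. Kitaev and Webb [5] used them to *resample* a wavefunction, that is, to change its coordinates. Prakash et al. [6] recently proved that this method implements a $\mathsf C^2$ diffeomorphism at polylogarithmic cost in fixed dimension, given the map, its inverse and its Jacobian matrix. Schmidhuber and Harrow [7] give related circuits for changes of coordinates.

### B. Wavefunction flows

A flow model consists of an initial density $p_0$ and the ODE $\dot x_t=v_t(x_t)$ for $t\in[0,T]$. Let $p_t$ be the density of $x_t$, and put $\Psi_t=\sqrt{p_t}$. A diffeomorphism $G$ acts unitarily by

$$(U_Gf)(y)=f(G^{-1}(y))\,|\det DG^{-1}(y)|^{1/2}.$$

If $G$ is the map $x_0\mapsto x_t$, then $\Psi_t=U_G\Psi_0$. Differentiating gives $i\partial_t\Psi_t=\mathcal H[v_t]\Psi_t$, where

$$\mathcal H[v]=\tfrac12(\hat p\cdot v+v\cdot\hat p)=-i\left(v\cdot\nabla+\tfrac12\operatorname{div}v\right),\qquad \hat p=-i\nabla .$$

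This is the *continuity Hamiltonian* of Ref. [1], also known as the Koopman–von Neumann Hamiltonian [8]. Later work on wavefunction flows has studied circuit implementations [9] and tensor network simulations [10] numerically. We know of no earlier work that improves the guarantee (1).

## III. Splitting the continuity Hamiltonian

### A. The collocation flow

Consider one timestep $[t_0,t_0+h]$, with Chebyshev nodes $t_1,\dots,t_q$. If $h$ is small, then through each point $(t,y)$ there passes exactly one polynomial curve $\xi$ of degree at most $q$ with

$$\xi(t)=y,\qquad \dot\xi(t_j)=v_{t_j}(\xi(t_j))\quad(1\le j\le q). \tag{4}$$

This is the classical collocation method [11, 12]. Set $X_{t',t}(y)=\xi(t')$ and $u_t(y)=\dot\xi(t)$. By uniqueness, $X$ is the *exact* flow of the velocity field $u$. Hence $\mathcal H[u_t]$ generates the unitaries $U_{X_{t,t_0}}$. Both $X$ and $u$ can be evaluated by a geometrically convergent fixed-point iteration.

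### B. The residual

Let $w_t=v_t-u_t$, so that $\mathcal H[v_t]=\mathcal H[u_t]+\mathcal H[w_t]$. The second term is unbounded, so we choose a bandwidth $B$ and replace it by

$$\tilde H_t=\tfrac12(\tilde p\cdot w_t+w_t\cdot\tilde p),\qquad \tilde p_j=\hat p_j\,\mathbf 1\{|\hat p_j|\le 2B\}. \tag{5}$$

The scaling (2) arises as follows. The residual has size about $h^\alpha$, so a timestep is inexpensive in the interaction picture once $Bh^{\alpha+1}\lesssim1$. Meanwhile, a bandwidth $B\approx\epsilon^{-1/\sigma}$ captures the wavefunction. The number of timesteps is then about $TB^{1/(\alpha+1)}$.

### C. Context

General-purpose Hamiltonian simulation, even with optimal query complexity [13], has a cost proportional to the time multiplied by a norm bound. For the discrete Hamiltonian of Ref. [1], this product is of order $d^3T^{1+1/s}\epsilon^{-1/s}$. Resampling along an order-$\alpha$ integrator with no correction takes about $\epsilon^{-1/\alpha}$ steps. Neither route reaches Eq. (2).

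Subtracting a classical approximation and treating the remainder quantumly is the strategy behind Novak's algorithm for integration [14] and Kacewicz's for ODEs [15]. For those problems the quantum and randomized exponents are $1/(\alpha+1)$ and $1/(\alpha+1/2)$, up to an arbitrarily small loss in Ref. [15]. The extra factor $\sigma$ appears here because we seek a distribution, rather than an accurate trajectory.

We borrow several other tools. The interaction-picture Dyson series is due to Low and Wiebe [16], and robust oblivious amplitude amplification to Berry et al. [17]. Childs, Hung and Li [18] showed that quantum matrix–vector queries also give products with the transpose. Computing in uninitialized registers goes back to Ben-Or and Cleve [19], and the quantum gradient algorithm is Jordan's [20]. Our smoothing argument combines a Jackson kernel with a commutator estimate of DiPerna–Lions type [21].

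## IV. Digital quantum simulation of the continuity Hamiltonian

A query returns $v_t(x)$ in fixed-point form, coherently in $t$ and $x$. Let $\|D^jv\|_\infty$ be the supremum over $x$ of the operator norm of the $j$-th derivative. Let $v_{\max}$ bound $|v_t(x)|$, and write $|\hat p|=(-\nabla^2)^{1/2}$.

**Definition 1** (Regular flow). Let $\sigma\ge1$ be an integer, let $\alpha>0$, and put $q=\lceil\alpha\rceil$. A flow model is *$(\sigma,\alpha)$-regular* with constants $\Lambda,\kappa,M>0$ if $v$ is jointly continuous and the following hold for all $t,t'\in[0,T]$.

- **(R1)** $v_t\in\mathsf C^{\sigma+1}$, with $\|D^jv_t\|_\infty\le\Lambda\kappa^{j-1}$ for $1\le j\le\sigma+1$.
- **(R2)** $\||\hat p|^\sigma\Psi_t\|\le\kappa^\sigma$.
- **(R3)** Every trajectory is $\mathsf C^q$, with $|x^{(q)}_t-x^{(q)}_{t'}|\le M|t-t'|^{\alpha+1-q}$.

Here $\Lambda$ is a Lipschitz constant and $1/\kappa$ is a length scale. The algorithm is given these constants. Throughout, $\tilde O$ hides a polynomial of absolute degree in

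$$\mathcal L=\sigma+\alpha+\frac1\alpha+\log\Big(d+\frac1\epsilon+\Lambda T+\kappa L+\frac{v_{\max}T+MT^{\alpha+1}}{L}\Big).$$

**Theorem 1** (Cost of qsample preparation). *Consider a $(\sigma,\alpha)$-regular flow model and $\epsilon\in(0,1/2]$. There is a grid with $\log N=\tilde O(1)$ and a unitary circuit $W$ such that*

$$\big\|W\big(J^\dagger\Psi_0\otimes|0\rangle\big)-J^\dagger\Psi_T\otimes|0\rangle\big\|\le\epsilon .$$

*The circuit uses $\tilde O(Q)$ queries, $\tilde O(dQ)$ other gates and $\tilde O(d)$ qubits, where*

$$Q=1+\Lambda T+T\,(dM\kappa)^{\frac1{\alpha+1}}\left(\frac{1+d\Lambda T}{\epsilon}\right)^{\frac1{\sigma(\alpha+1)}} . \tag{6}$$

*Each query uses $\tilde O(1)$ bits per coordinate. Any finer grid also works, with $\log N$ added to $\mathcal L$. If $v_t=\nabla V_t$ with $|V_t|\le V_{\max}$, then queries to $V_t$ suffice, with $\log(2+V_{\max}T/L^2)$ added to $\mathcal L$.*

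We derive this from three intermediate results.

### A. Discretizing space

The first result implements the collocation flow. It needs no Jacobian matrices, and its query count is polylogarithmic in $d$.

**Theorem 2** (Cost of a change of variables). *Let $L=2\pi$ and $G(x)=x+g(x)$, where $g$ is periodic and $\mathsf C^2$, with $\|Dg\|_\infty\le1/4$ and $\|D^2g\|_\infty\le K$. Let $\eta\in(0,1/2]$ and $\ell=\log_2(d(1+K)/\eta)$. For every $N$ above a threshold $2^{\operatorname{poly}(\ell)}$, there is a circuit $W_G$ with*

$$\big\|W_G(J^\dagger f\otimes|0\rangle)-J^\dagger U_Gf\otimes|0\rangle\big\|\le\eta\|f\|_{\mathsf H^1}\qquad\text{for all }f\in\mathsf H^1 .$$

*It uses $\operatorname{poly}(\ell)$ evaluations of $G$ and $G^{-1}$, each to $\operatorname{poly}(\ell,\log N)$ bits, and $d\operatorname{poly}(\ell,\log N)$ other gates.*

*Proof.* See Appendix A. ∎

The second result controls the cutoff (5). Estimating its effect directly on $\Psi_t$ would cost a derivative. We avoid this loss by following a smoothed wavefunction, which appears only in the analysis.

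**Theorem 3** (Bound on bandlimiting error). *Consider a $(\sigma,\alpha)$-regular flow, and suppose $hq\Lambda\le1/8$. Put*

$$\mu=\big(\pi\sigma\sqrt d\,\kappa/B\big)^\sigma,\qquad C_\sigma=3q(12\sigma+12)^{\sigma+1}.$$

*There is a Fourier multiplier $\mathcal K$, independent of time and with $\|\mathcal K\|\le2^\sigma$, such that $\phi_t=\mathcal K\Psi_t$ satisfies $\|\phi_t-\Psi_t\|\le\mu$. Within each timestep,*

$$i\partial_t\phi_t=\big(\mathcal H[u_t]+\tilde H_t\big)\phi_t+\rho_t,\qquad\|\rho_t\|\le C_\sigma d\Lambda\mu. \tag{7}$$

*Proof.* See Appendix B. ∎

### B. Discretizing time

Choose the bandwidth $B$ and the number $r=T/h$ of timesteps by

$$\mu=\frac{\epsilon}{4(1+C_\sigma d\Lambda T)},\qquad r=\Big\lceil T\max\Big\{8q\Lambda,\ \big(48q\sqrt d\,BM\big)^{\frac1{\alpha+1}}\Big\}\Big\rceil . \tag{8}$$

**Theorem 4** (Bound on local error). *With the choices (8), and for $\log N$ above a threshold $\tilde O(1)$, each timestep has a circuit that maps $J^\dagger\phi_{t_0}\otimes|0\rangle$ to within*

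$$2hC_\sigma d\Lambda\mu+\frac{\epsilon}{2r}$$

*of $J^\dagger\phi_{t_0+h}\otimes|0\rangle$. It uses $\tilde O(1)$ queries and $\tilde O(d)$ gates and qubits, with the conventions of Theorem 1 for finer grids and for queries to a potential.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Concatenate the $r$ circuits, reusing their ancillas. They are unitary, so the local errors add. Exchanging $\phi_t$ and $\Psi_t$ at the two endpoints costs $2\mu$. The total error is at most

$$2\mu+2TC_\sigma d\Lambda\mu+\epsilon/2=\epsilon .$$

Since $C_\sigma^{1/\sigma}=O(q\sigma)$, we have $B=O\big(q\sigma^2\sqrt d\,\kappa\,[(1+d\Lambda T)/\epsilon]^{1/\sigma}\big)$. Hence $r=\tilde O(Q)$. ∎

### C. Lower bounds

**Theorem 5** (Cost of sampling). *Fix $\sigma,\alpha,\Lambda,\kappa,M$. Let $d=1$ and $L=2\pi$, and let $p_0$ be uniform. There is $c>0$ such that the following holds for every $T\ge1$ and all sufficiently small $\epsilon$, depending on $T$.*

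*Suppose an algorithm makes at most $R$ queries to $v_t$ or $V_t$ on every run. Suppose it samples within total variation distance $\epsilon$ of $p_T$ for every conservative $(\sigma,\alpha)$-regular flow with these constants and $v_{\max}\le1$. Then*

$$R\ge c\,T\,\epsilon^{-\frac1{\sigma(\alpha+1)}}\quad\text{(quantum)},\qquad R\ge c\,T\left(\frac{\epsilon^{-1/\sigma}}{\sqrt{\ln(1/\epsilon)}}\right)^{\frac1{\alpha+1/2}}\quad\text{(classical randomized)}.$$

*Proof.* See Appendix D. ∎

Adding idle coordinates extends these bounds to every $d$. A qsample yields a sample by measuring it and returning a uniform point of the observed cell. By Eq. (3), a state error $\epsilon$ then gives total variation error at most $\epsilon+\kappa L/N$. Thus the exponent of $\epsilon$ in Eq. (6) is optimal, and it is strictly below the classical one.

For example, fix $d$, $T$ and a smooth positive $p_0$. Let $v$ be bounded in $\mathsf C^m$ jointly in $(t,x)$, with $m\ge2$. The flow maps are $\mathsf C^m$ and the trajectories are $\mathsf C^{m+1}$, so we can take $\sigma=m-1$ and $\alpha=m$. The hard instances in Appendix D belong to this class, so its optimal exponent is $1/(m^2-1)$.

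## V. Applications to qsample preparation for flow models

### A. Conservative velocity fields

We first return to the setting of Ref. [1], with its oracle for $V_t$ and its normalized point-value states $|\psi_t\rangle\propto\sum_x\sqrt{p_t(x)}\,|x\rangle$.

**Corollary 1.** *Let $T\ge1$ and $v_t=\nabla V_t$. Suppose $\Psi_t,V_t\in\mathsf C^{2s+2}$ for an integer $s\ge(d+7)/4$, and $V_t$ is continuously differentiable in $t$, with all derivative bounds uniform in $t$. Take any grid with $N'$ points per axis such that*

$$(Ld/N')^{2s+2}\max_t\|\nabla^{2s+2}\Psi_t\|\le\epsilon/12 .$$

*On this grid, $|\psi_0\rangle$ can be mapped to within $\epsilon$ of $|\psi_T\rangle$ using*

$$\tilde O\!\left(d^{2/3}\,T^{1+\frac1{3s}}\,\epsilon^{-\frac1{3s}}\right)$$

*queries to $V_t$. The hidden factors are logarithms (including $\log N'$) and bounds on $V_t$, $\Psi_t$ and their derivatives.*

*Proof.* See Appendix E. ∎

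The grid condition holds at twice the resolution prescribed in Ref. [1]. Equation (1) also suppresses derivative bounds, and in either result these can depend on $d$. Equation (6) displays ours explicitly. Our workspace is larger than the main register of Ref. [1] by a polylogarithmic factor.

The saving carries over to algorithms that prepare the state repeatedly. For instance, amplitude estimation [23] finds the mean of a bounded observable to error $O(\epsilon)$ with $O(1/\epsilon)$ uses of the circuit and its inverse. The total query count then scales as $\epsilon^{-1-1/(3s)}$, compared with $\epsilon^{-2-2/s}$ from Eq. (1).

### B. Analytic flows

Analyticity in either space or time makes the cost polylogarithmic in $1/\epsilon$.

**Corollary 2.** *In the following cases, $\tilde O$ hides only logarithms.*

*(a) Suppose (R1) and (R2) hold with $\sigma=1$, and all trajectories satisfy $|x_t^{(j+1)}|\le v_{\max}\,j!\,\Omega^j$ for every $j\ge1$. Then $\tilde O(1+(\Lambda+\Omega)T)$ queries suffice.*

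*(b) Suppose (R3) holds for a fixed $\alpha>0$. Suppose also that $\|D^jv_t\|_\infty\le\Lambda\, j!\,\kappa_0^{j-1}$ and $\||\hat p|^j\Psi_t\|\le j!\,\kappa_0^j$ for every $j\ge1$. Then $\tilde O\big(1+\Lambda T+T(dM\kappa_0)^{1/(\alpha+1)}\big)$ queries suffice.*

*Proof.* For (a), take $\alpha=\lceil\log_2(2+d\kappa v_{\max}T(1+d\Lambda T)/\epsilon)\rceil$ and $M=v_{\max}\,\alpha!\,\Omega^\alpha$. The last term of Eq. (6) is then $O(1+\alpha\Omega T)$. For (b), take $\sigma=\lceil\log_2((1+d\Lambda T)/\epsilon)\rceil$ and $\kappa=(\sigma+1)\kappa_0$. ∎

## VI. Conclusion

We have found the optimal precision exponent for preparing qsamples of regular flow models. It is attained in every dimension, for general velocity fields, by correcting a coherent classical integrator with Hamiltonian simulation. Qsampling and ordinary sampling have the same quantum exponent, while the classical exponent is larger. This separation concerns worst-case query counts, and does not settle the questions about computational hardness raised in Ref. [1].

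Two quantitative questions remain.

**Question 1** (Dimension and duration). Are the factors $d^{1/(\alpha+1)}$ and $(1+d\Lambda T)^{1/(\sigma(\alpha+1))}$ in Eq. (6) necessary? Our lower bound does not capture them.

**Question 2** (Classical sampling). Can a classical sampler attain the exponent $1/(\sigma(\alpha+1/2))$?

## Appendix A: Hamiltonian simulation details—changing variables

We first digitize Gaussian operations, then prepare a Gaussian from matrix–vector products, and finally prove Theorem 2. All implied constants in this appendix are absolute.

### 1. Digitizing Gaussian operations

Let $n\ge4$ be a power of two, and put $\tau=\sqrt{2\pi/n}$. Discretize each axis of $\mathbb R^D$ by the points $z_j=j\tau$ with $-n/2\le j<n/2$. Let $J_\tau$ be the corresponding cell embedding, and let $[z]$ be the center of the cell containing $z$. Call the union of the cells the *window*.

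As in Ref. [7], we measure errors against the oscillator energy

$$\mathcal E(f)^2=\|\nabla f\|^2+\||z|f\|^2 .$$

Let $F$ be the unitary Fourier transform with kernel $(2\pi)^{-1/2}e^{-ikz}$, and let $F_n$ be the centered discrete Fourier transform.

**Lemma A1.** *The following bounds hold.*

1. $\|f-J_\tau J_\tau^\dagger f\|=O(\tau)\,\mathcal E(f)$.
2. *For a Fourier transform on one coordinate,* $\|J_\tau F_nJ_\tau^\dagger f-Ff\|=O(\tau)\,\mathcal E(f)$.
3. *For a real quadratic form $\varphi$,* $\|J_\tau e^{i\varphi}J_\tau^\dagger f-e^{i\varphi}f\|=O\big((1+\|\varphi\|)\sqrt D\,\tau\big)\,\mathcal E(f)$.

*Proof.* Part 1 follows from the Poincaré inequality inside the window, and from $|z|\ge1/\tau$ outside it. Part 3 follows from part 1 and $|\varphi(z)-\varphi([z])|=O(\|\varphi\|\sqrt D\,\tau|z|)$, where we used $|[z]|\le2|z|$.

For part 2, first let $D=1$. Put $c=J_\tau^\dagger f$ and

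$$P(k)=(\tau/2\pi)^{1/2}\sum_jc_je^{-ikz_j}.$$

Then $FJ_\tau c=\operatorname{sinc}(k\tau/2)P(k)$, while $J_\tau F_nc=P([k])$ on the window. For $|b|\le\tau/2$, discrete Parseval gives

$$\tau\sum_l|P(z_l+b)-P(z_l)|^2=\sum_j|c_j|^2|e^{-ibz_j}-1|^2\le\tau^2\|zf\|^2 .$$

Averaging over $b$ shows that $P$ is within $\tau\mathcal E(f)$ of $J_\tau F_nc$ on the window.

On the window we also have $|1/\operatorname{sinc}(k\tau/2)-1|=O(\min\{1,\tau|k|\})$. There, the distance from $P$ to $Ff$ is therefore

$$O\big(\|J_\tau c-f\|+\tau\|kFf\|\big)=O(\tau)\,\mathcal E(f).$$

Outside the window, $Ff$ has norm at most $\tau\|f'\|$. For general $D$, apply this bound in the transformed coordinate and part 1 in the others. ∎

### 2. Preparing a Gaussian from matrix–vector products

Let $\gamma(z)=\pi^{-d/4}e^{-|z|^2/2}$ and $\gamma_A(z)=|\det A|^{1/2}\gamma(Az)$.

**Lemma A2.** *Let $A$ be a real $d\times d$ matrix with $\|A-I\|\le1/4$. For a suitable $\log n=\operatorname{polylog}(d/\eta)$, the state $J_\tau^\dagger\gamma_A$ can be prepared to error $\eta$, including its global phase and with clean workspace. This takes $O(\log(d/\eta))$ products of $A$ with vectors, each to $\operatorname{polylog}(d/\eta)$ bits, and $d\operatorname{polylog}(d/\eta)$ other gates.*

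*Proof.* **An exact identity.** Let $S=A^{\mathsf T}A$. For a symmetric matrix $Z$, let $P_Z$ be multiplication by $e^{-iz\cdot Zz/2}$. The standard factorization of a dilation into chirps and Fourier transforms gives

$$P_{S^{1/2}}\,F\,P_{S^{-1/2}}\,F\,P_{S^{1/2}}\,\gamma=e^{-i\pi d/4}\gamma_A . \tag{A1}$$

To verify this, diagonalize $S^{1/2}$ orthogonally and consider an eigenvalue $\lambda>0$. For $\operatorname{Re}c>0$ we have $Fe^{-cz^2/2}=c^{-1/2}e^{-z^2/(2c)}$. The five operations change $c$ as follows:

$$1\to1+i\lambda\to\frac1{1+i\lambda}\to\frac{i}{\lambda(1+i\lambda)}\to\lambda^2-i\lambda\to\lambda^2 .$$

The two prefactors multiply to $e^{-i\pi/4}\lambda^{1/2}$. This proves Eq. (A1). Its phase is independent of $A$, so we can remove it.

Since $\|S-I\|\le9/16$, the binomial series truncated at degree $m$ approximates $S^{\pm1/2}$ to error $O((9/16)^m)$. Every intermediate Gaussian $f$ in Eq. (A1) has $\||z|^2f\|=O(d)$. So, at a total error $\eta/2$, we may replace $S^{\pm1/2}$ by polynomials

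$$Z=\sum_{j=0}^mc_jS^j,\qquad m=O(\log(d/\eta)),\qquad\sum_j|c_j|\le2^{m+1}.$$

**Implementing $P_Z$.** Add registers $y_0,\dots,y_{2m}\in\mathbb R^d$, each in the state $\gamma$. Let $A_j=A$ for odd $j$ and $A_j=A^{\mathsf T}$ for even $j$. Let $\mathcal C$ apply the shears

$$y_j\mapsto y_j+A_jy_{j-1},\qquad j=1,\dots,2m,$$

in this order. Each shear is the phase $e^{-iy_j\cdot A_jy_{j-1}}$ conjugated by a Fourier transform on $y_j$. Since $y\cdot A^{\mathsf T}y'=y'\cdot Ay$, this phase needs only a product with $A$.

After $\mathcal C$, register $2j$ holds $S^jy_0$ plus a linear function of $y_1,\dots,y_{2j}$. Therefore

$$\mathcal Q=\mathcal C^{-1}\exp\Big(-\tfrac i2\,z\cdot\sum_jc_jy_{2j}\Big)\,\mathcal C$$

multiplies by $\exp(-\frac i2z\cdot(Zy_0+b))$, where $b$ depends only on $y_1,\dots,y_{2m}$. If $\Sigma$ is the shear $y_0\mapsto y_0+z$, then

$$\Sigma^{-1}\mathcal Q\,\Sigma\,\mathcal Q^{-1}=P_Z\otimes I$$

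exactly. The added registers are unchanged.

**Digitization.** We now have a circuit on $D=(2m+2)d$ coordinates. It consists of $O(m)$ Fourier transforms on blocks of $d$ coordinates and $O(m)$ quadratic phases of norm $2^{O(m)}$.

Fourier transforms preserve $\mathcal E$, and a phase $\varphi$ increases it by a factor $O(1+\|\varphi\|)$. All intermediate states thus have $\mathcal E\le2^{O(m^2)}\sqrt D$. Replace each gate by its discrete version. By Lemma A1 and a telescoping sum, the total error is at most $2^{O(m^2)}\operatorname{poly}(d)\,\tau$. This is below $\eta/4$ for a suitable $\log n=\operatorname{polylog}(d/\eta)$.

The initial state is a product of one-dimensional Gaussians. Each can be prepared, and later unprepared, with a number of gates polylogarithmic in $n$ and the inverse error [4, 5]. Each phase is computed, applied and uncomputed. Polylogarithmic precision keeps these remaining errors below $\eta/4$. ∎

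### 3. Proof of Theorem 2

We follow the resampling strategy of Refs. [5, 6], and use Lemma A2 to clear the ancilla. The estimates must avoid factors exponential in $d$. It suffices to obtain error $O(\sqrt\eta)\|f\|_{\mathsf H^1}$ and then rescale $\eta$.

Choose $\tau\le\eta/d$ small enough for Lemma A2. Put $a=2\pi/N$, $\delta=a/\tau$ and $\gamma^\delta_A(z)=\delta^{-d/2}\gamma_A(z/\delta)$, with $\gamma^\delta=\gamma^\delta_I$. The ancilla and the torus now have the same mesh $a$. Increasing $N$ makes $\delta$ as small as needed.

**The continuous operation.** Start from $F_1(x,z)=f(x)\gamma^\delta(z)$ on $\mathbb T^d\times\mathbb R^d$. Apply three volume-preserving shears:

$$z\mapsto z+g(x),\qquad x\mapsto x+z,\qquad z\mapsto z-\big(x-G^{-1}(x)\big).$$

Together they send $(x,z)$ to $(y,z')$, where

$$y=G(x)+z,\qquad x'=G^{-1}(y),\qquad z'=x'-x .$$

Let $A_y=DG(G^{-1}(y))$. We claim that the result is close to $(U_Gf)(y)\,\gamma^\delta_{A_y}(z')$. In the original variables, this target is

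$$F_2(x,z)=f(x')\,\gamma^\delta\big(DG(x')(x'-x)\big).$$

Both $F_1$ and $F_2$ have norm $\|f\|$.

Let $\Pi$ restrict to $|z|\le\varrho\delta$, with $\varrho=\sqrt d/\eta$. Markov's inequality gives $\|(1-\Pi)F_1\|\le\eta\|f\|$. We also have

$$|x'-x|\le\tfrac43|z|,\qquad |DG(x')(x'-x)-z|\le K|z|^2 .$$

For small $\delta$, the ratio of the two Gaussian factors is thus $1+O(K\delta\varrho^3)$ on the range of $\Pi$.

For fixed $z$ and $b\in[0,1]$, the map $x\mapsto G^{-1}(G(x)+bz)$ is a diffeomorphism of the torus. Its Jacobian determinant is $\exp(O(dK|z|))$, because $|\nabla\log\det DG|\le\frac43dK$. Integrating the derivative in $b$ gives

$$\|f(x')-f(x)\|_{\mathsf L^2(dx)}\le\tfrac43|z|\,e^{O(dK|z|)}\|\nabla f\| .$$

So, once $\delta$ is below a suitable inverse polynomial in $d(1+K)/\eta$,

$$\|F_1-\Pi F_2\|=O(\eta)\|f\|_{\mathsf H^1}.$$

Moreover, $\|(1-\Pi)F_2\|^2=\|F_1\|^2-\|\Pi F_2\|^2=O(\eta)\|f\|^2_{\mathsf H^1}$. Hence $\|F_1-F_2\|=O(\sqrt\eta)\|f\|_{\mathsf H^1}$, as claimed.

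**The circuit.** Prepare the discrete Gaussian ancilla. By Eq. (3) and Lemma A1, the embedded initial state is within $O(\eta)\|f\|_{\mathsf H^1}$ of $F_1$.

Perform the three shears with displacements rounded to the grid, using enough ancilla bits to prevent overflow. On piecewise constant functions, each rounded shear is itself a continuous-space shear. Its displacement differs from the ideal one by $O(\sqrt d\,a)$. The ideal shears are bi-Lipschitz with absolute constants, so the ideal intermediate states have gradient norm $O(\|\nabla f\|+\sqrt d\,\|f\|/\delta)$. Rounding therefore costs

$$O\big(\sqrt d\,a\|\nabla f\|+d\tau\|f\|\big)=O(\eta)\|f\|_{\mathsf H^1}.$$

Next, differentiating $\gamma_A$ along a path of matrices multiplies it by $\frac12\operatorname{tr}(A^{-1}\dot A)-Az\cdot\dot Az$. Hence $\|\gamma_A-\gamma_{A'}\|=O(d\|A-A'\|)$ for matrices within $1/4$ of $I$. Replacing $A_y$ by $A_{[y]}$ thus costs $O(d^{3/2}Ka)\|f\|=O(\eta)\|f\|$.

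Applying the adjoint of the embedding, we find that the digital state is within $O(\sqrt\eta)\|f\|_{\mathsf H^1}$ of

$$\sum_y(J^\dagger U_Gf)(y)\,|y\rangle\otimes J_\tau^\dagger\gamma_{A_y}.$$

Finally, run the circuit of Lemma A2 backwards, controlled on $y$. A product $A_yz$ is computed as $[G(x'+\zeta z)-G(x')]/\zeta$ with $x'=G^{-1}(y)$. Its truncation error is at most $K\zeta|z|^2$, so $\log(1/\zeta)=\operatorname{poly}(\ell)$ suffices. This clears the ancilla at the stated cost. ∎

## Appendix B: Hamiltonian simulation details—bandlimiting the residual

### 1. Characterizing the collocation flow

Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials of the Chebyshev nodes. The standard bound on their Lebesgue constant is

$$\sum_j|\ell_j(t)|\le1+\tfrac2\pi\ln q\le q$$

throughout the timestep. By (R3) and Taylor's theorem, on any interval of length $b$, the velocity $\dot x_t$ is within $Mb^\alpha$ of a polynomial of degree less than $q$.

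**Lemma B1.** *If $hq\Lambda\le1/8$, then Eq. (4) has a unique solution, and the following hold for $t,t'$ in the timestep.*

1. $\|DX_{t',t}-I\|_\infty\le1/7$ *and* $\|D^2X_{t',t}\|_\infty\le\kappa$.
2. $\|w_t\|_\infty\le3qMh^\alpha$.
3. $\|D^jw_t\|_\infty\le3q(6j)^j\Lambda\kappa^{j-1}$ *for* $1\le j\le\sigma+1$.

*The maps $X_{t',t}$, their inverses $X_{t,t'}$, and $u_t$ can be evaluated by an iteration with contraction factor at most $1/8$ and $q$ queries per round.*

*Proof.* In terms of $Y_i=\xi(t_i)$, Eq. (4) is equivalent to

$$Y_i=y+\Theta_i(Y),\qquad\Theta_i(Y)=\sum_j\Big(\int_t^{t_i}\ell_j\Big)v_{t_j}(Y_j).$$

In the norm $\max_i|Y_i|$ we have $\|D^l\Theta\|\le\theta\kappa^{l-1}$, where $\theta=hq\Lambda\le1/8$. This gives existence, uniqueness and the iteration. The implicit function theorem makes $Y$ a $\mathsf C^{\sigma+1}$ function of $y$, with $\|DY\|\le8/7$. Also,

$$X_{t',t}(y)=y+\sum_j\Big(\int_t^{t'}\ell_j\Big)v_{t_j}(Y_j),\qquad u_t(y)=\sum_j\ell_j(t)\,v_{t_j}(Y_j). \tag{B1}$$

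The first bound in part 1 follows.

For higher derivatives, define $n_1=1$ and $n_j=\sum_\pi\prod_{b\in\pi}n_{|b|}$. The sum runs over partitions $\pi$ of $\{1,\dots,j\}$ into at least two blocks. Apply the Faà di Bruno formula to the fixed-point equation and move the one-block term to the left. Since $\theta/(1-\theta)\le1$, induction gives

$$\|D^jY\|\le2^jn_j\kappa^{j-1}.$$

The number $n_j$ counts rooted trees with $j$ labeled leaves whose internal vertices have at least two children. The last leaf can be inserted into a smaller tree in at most $3j$ ways, so $n_j\le(3j)^j$. A second use of Faà di Bruno gives

$$\|D^j(v_{t_i}\circ Y_i)\|\le2^{j+1}n_j\Lambda\kappa^{j-1}.$$

With Eq. (B1), this proves part 3 and $\|D^2X_{t',t}\|_\infty\le8\theta\kappa\le\kappa$.

For part 2, take the true trajectory with $x_t=y$. Let $P$ interpolate its velocity at the nodes, and put $e=\sup|\dot x-P|\le(1+q)Mh^\alpha$. The points $x_{t_i}$ satisfy the fixed-point equation up to an error $he$. Hence $\max_i|Y_i-x_{t_i}|\le he/(1-\theta)$, and

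$$|u_t(y)-v_t(y)|\le\frac{q\Lambda he}{1-\theta}+e=\frac e{1-\theta}\le3qMh^\alpha . \qquad ∎$$

### 2. Characterizing the smoothing operator

**Lemma B2.** *There is a random vector $y\in\mathbb R^d$ whose characteristic function vanishes for $|k|_\infty\ge B$, and which satisfies $\mathbb E(\kappa|y|)^\sigma\le\mu$.*

*Proof.* Let $g(k)\propto\cos^\sigma(\pi k)\,\mathbf 1\{|k|\le1/2\}$ have unit norm. Its derivatives of order less than $\sigma$ vanish at the endpoints, so it has $\sigma$ weak derivatives in $\mathsf L^2(\mathbb R)$. On its support, it is a combination of mutually orthogonal waves with frequencies at most $\pi\sigma$. Thus $\|g^{(\sigma)}\|\le(\pi\sigma)^\sigma$.

The probability density $|Fg|^2$ therefore has $2\sigma$-th moment at most $(\pi\sigma)^{2\sigma}$. Its characteristic function is the autocorrelation of $g$, which vanishes outside $(-1,1)$. Let $By$ have independent coordinates with this density. Convexity gives $\mathbb E|By|^{2\sigma}\le d^\sigma(\pi\sigma)^{2\sigma}$, and Cauchy–Schwarz finishes the proof. ∎

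Let $\Delta_yf(x)=f(x+y)-f(x)$, and define

$$\mathcal Kf=f-\mathbb E(-\Delta_y)^\sigma f=\sum_{j=1}^\sigma(-1)^{j+1}\binom\sigma j\,\mathbb Ef(\cdot+jy).$$

This Fourier multiplier has norm at most $2^\sigma$, and its range contains only frequencies with $|k|_\infty\le B$. We will use the elementary bounds

$$\|\Delta_y^jf\|\le|y|^j\,\||\hat p|^jf\|,\qquad\|\Delta_y^jf\|_\infty\le|y|^j\|D^jf\|_\infty . \tag{B2}$$

### 3. Proof of Theorem 3

By (R2) and Jensen's inequality, $\||\hat p|^j\Psi_t\|\le\kappa^j$ for $0\le j\le\sigma$. Equation (B2) gives $\|\phi_t-\Psi_t\|\le\mu$.

The function $\phi_t$ is a trigonometric polynomial. Testing the Schrödinger equation against plane waves shows that $i\partial_t\phi_t=\mathcal K\mathcal H[v_t]\Psi_t$. Dropping time subscripts, we obtain Eq. (7) with

$$\rho=\underbrace{[\mathcal K,\mathcal H[v]]\Psi}_{\text{Term 1 (smoothing)}}+\underbrace{(\mathcal H[w]-\tilde H)\phi}_{\text{Term 2 (cutoff)}} .$$

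**Term 1.** The Leibniz rule for finite differences is

$$\Delta_y^\sigma(fg)-f\Delta_y^\sigma g=\sum_{j=1}^\sigma\binom\sigma j(\Delta_y^jf)\,(\Delta_y^{\sigma-j}g)(\cdot+jy).$$

Apply it to $v\cdot\nabla\Psi$ and to $\frac12(\operatorname{div}v)\Psi$. Because $j\ge1$, at most $\sigma$ derivatives fall on $\Psi$. By (R1) and Eq. (B2), the two $j$-th products have norms at most $\Lambda(\kappa|y|)^\sigma$ and $\frac d2\Lambda(\kappa|y|)^\sigma$. Summing and averaging gives

$$\|\text{Term 1}\|\le2^\sigma(1+d/2)\Lambda\mu .$$

**Term 2.** This term equals

$$\tfrac12\sum_j\big[(\hat p_j-\tilde p_j)(w_j\phi)+w_j(\hat p_j-\tilde p_j)\phi\big].$$

The operator $\hat p_j-\tilde p_j$ annihilates both $\phi$ and $(\mathcal Kw_j)\phi$, since their frequencies satisfy $|k|_\infty\le2B$. With $w'=(I-\mathcal K)w$, we therefore have

$$\|\text{Term 2}\|\le\tfrac12\sum_j\|\partial_j(w_j'\phi)\| .$$

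Put $C'=3q(6\sigma+6)^{\sigma+1}$. Lemma B1 and Eq. (B2) give $\|w'\|_\infty\le C'\Lambda\mu/\kappa$ and $\|Dw'\|_\infty\le C'\Lambda\mu$. Also $\|\phi\|\le2^\sigma$ and $\|\nabla\phi\|\le2^\sigma\kappa$. Hence

$$\|\text{Term 2}\|\le2^\sigma C'd\Lambda\mu .$$

The two bounds sum to at most $2^{\sigma+1}C'd\Lambda\mu=C_\sigma d\Lambda\mu$. ∎

## Appendix C: Hamiltonian simulation details—discretizing time

The statements are invariant under rescaling space and time, so take $L=2\pi$ and $T=1$. Call a quantity *tame* if it is at most $\exp(\tilde O(1))$. For example, $B$, $r$, $1/\epsilon$ and $\|\phi_t\|_{\mathsf H^1}$ are tame.

### 1. Elementary operations

Consider a unitary $U$ on $\mathsf L^2(\mathbb T^d)$ together with $\tilde O(1)$ qubits. Call it *cheap* if it has both of the following properties.

- Its operator norm on $\mathsf H^1$ is tame.
- For any tame $1/\eta$ and all $N$ above a tame threshold, some circuit with $\tilde O(1)$ queries and $\tilde O(d)$ gates maps $J^\dagger f\otimes|0\rangle$ to within $\eta\|f\|_{\mathsf H^1}$ of $J^\dagger Uf\otimes|0\rangle$.

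A product of $\tilde O(1)$ uniformly cheap unitaries is cheap. Indeed, the ideal intermediate states have $\mathsf H^1$ norm at most a tame multiple of $\|f\|_{\mathsf H^1}$, independently of $\eta$ and $N$, and the errors add.

**Lemma C1.** *The following are cheap, also when controlled on qubits that hold $t$.*

1. *The unitaries $\mathcal U_t=U_{X_{t,t_0}}$ and their inverses.*
2. *Multiplication by a unitary matrix $Z(x)$ with tame Lipschitz constant.*
3. *Multiplication of each Fourier mode $k$ by a unitary matrix $Z(k)$.*

*In parts 2 and 3 we assume that, given its argument in binary, $Z$ can be applied to any inverse-tame error with $\tilde O(1)$ queries and $\tilde O(d)$ gates.*

*Proof.* The circuit in part 1 comes from Theorem 2 and Lemma B1. The fixed-point iteration is stable under rounding and needs $\tilde O(1)$ rounds. The $\mathsf H^1$ bound follows from $|\nabla\log\det DX|\le\frac43d\kappa$.

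In part 2, evaluating $Z$ at cell centers costs its Lipschitz constant times $O(\sqrt d/N)\|f\|$. The $\mathsf H^1$ bound is the product rule.

In part 3, $J^\dagger e^{ik\cdot x}$ is a multiple of the corresponding discrete plane wave. Conjugating $Z(k)$ by quantum Fourier transforms is thus exact on frequencies with $|k|_\infty<N/2$. The rest of $f$ has norm at most $2\|\nabla f\|/N$. The $\mathsf H^1$ norm is preserved.

Controls preserve these bounds because squared norms add over the control values. ∎

### 2. Proof of Theorem 4

**Encoding the residual.** For $\mathbf a\in\mathbb R^d$ with $|\mathbf a|\le1/2$, let

$$|\mathbf a\rangle=\sqrt{1-|\mathbf a|^2}\,|0\rangle+\sum_{j=1}^da_j|j\rangle\in\mathbb C^{d+2}.$$

Let $Z(\mathbf a)$ be the reflection about the line through $|0\rangle+|\mathbf a\rangle$. It sends $|0\rangle$ to $|\mathbf a\rangle$ and is $O(1)$-Lipschitz in $\mathbf a$. Preparing the axis vector by a binary tree of rotations implements it with $\tilde O(d)$ gates. If $E$ swaps $|0\rangle$ and $|d+1\rangle$, then

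$$\langle0|Z(\mathbf a)\,E\,Z(\mathbf b)|0\rangle=\mathbf a\cdot\mathbf b .$$

Take $\mathbf a=8hB\sqrt d\,w_t(x)$ and $\mathbf b=\tilde p/(4B\sqrt d)$. Both have length at most $1/2$, by Lemma B1 and Eq. (8). The block above is then $2h\,w_t\cdot\tilde p$.

Use one more qubit to average this unitary with its adjoint, and conjugate by $\mathcal U_t$. We obtain a cheap unitary whose zero-ancilla block is $2hH^I_t$, where

$$H_t^I=\mathcal U_t^\dagger\tilde H_t\,\mathcal U_t .$$

In particular, $\|H_t^I\|\le1/(2h)$.

**Continuity in time.** Let $\nu=\min\{\alpha,1\}/2$. We claim that, within a timestep, $\|w_t-w_{t'}\|_\infty$ is at most a tame multiple of $|t-t'|^\nu$.

Put $\zeta=|t-t'|$, and choose an interval in $[0,1]$ of length $\sqrt\zeta$ containing both times. Approximate $\dot x$ on it by its Taylor polynomial. Markov's inequality for polynomial derivatives gives

$$|\dot x_t-\dot x_{t'}|\le2M\zeta^{\alpha/2}+2q^2(v_{\max}+M)\sqrt\zeta .$$

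Moreover, $|v_t(x_t)-v_{t'}(x_t)|\le|\dot x_t-\dot x_{t'}|+\Lambda v_{\max}\zeta$, and $x_t$ is arbitrary. This proves the bound for $v$. For $u$, make the same comparison along the curves $\xi$. They satisfy $|\dot\xi|\le qv_{\max}$ and $|\ddot\xi|\le2q^3v_{\max}/h$, and $\|Du_t\|_\infty$ is tame. The claim follows.

Now put $\chi_t=\mathcal U_t^\dagger\phi_t$. For $f\in\mathsf H^1$ we have $\partial_t\mathcal U_t^\dagger f=i\,\mathcal U_t^\dagger\mathcal H[u_t]f$. So Eq. (7) becomes

$$i\dot\chi_t=H_t^I\chi_t+\mathcal U_t^\dagger\rho_t . \tag{C1}$$

The vector $H^I_t\chi_t=\mathcal U_t^\dagger\tilde H_t\phi_t$ is $\nu$-Hölder in $t$ with a tame constant. To see this, vary its three factors separately:

- $\|\tilde H_t-\tilde H_{t'}\|\le2Bd\,\|w_t-w_{t'}\|_\infty$.
- $\|\dot\phi_t\|\le2^\sigma(v_{\max}\kappa+d\Lambda)$.
- $\mathcal U_t^\dagger$ is Lipschitz in $t$, with a tame constant, as a map from $\mathsf H^1$ to $\mathsf L^2$. The norm $\|\tilde H_t\phi_t\|_{\mathsf H^1}$ is also tame.

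**A fine clock.** Let $n_c$ be a power of two, and put $h'=h/n_c$ and $t^{(l)}=t_0+lh'$. Define

$$\mathcal D=\big(1-ih'H^I_{t^{(n_c-1)}}\big)\cdots\big(1-ih'H^I_{t^{(0)}}\big).$$

Every partial product has norm at most $e^{1/2}<2$. Integrate Eq. (C1) over each clock interval and use the Hölder bound. For a sufficiently large tame $n_c$,

$$\|\chi_{t_0+h}-\mathcal D\phi_{t_0}\|\le2h\sup_t\|\rho_t\|+\frac{\epsilon}{6r}. \tag{C2}$$

Also, $\mathcal D$ is within $1/n_c$ of the unitary obtained by replacing each factor with the corresponding exponential.

**The Dyson series.** Expanding the product gives

$$\mathcal D=\sum_{j\ge0}(-ih')^j\sum_{l_1<\dots<l_j}H^I_{t^{(l_j)}}\cdots H^I_{t^{(l_1)}} .$$

Let $\mathcal D'$ keep the terms with $j\le j_*$, so that $\|\mathcal D-\mathcal D'\|\le2^{-j_*}$. Following Ref. [16], define a unitary $\mathcal V$ by these steps.

1. Prepare an order register with weight $2^{-j-1}$ on each $j\le j_*$, and the remaining weight on a dummy value. Prepare $j_*$ uniform clock registers.
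2. Flip a flag if the order is the dummy value, or if the first $j$ clocks are not strictly increasing.
3. Apply $(-i)^j$ and the encodings of $2hH^I$ at the first $j$ clock times, each with its own ancillas.
4. Undo the preparations of step 1.

Since $2^{-j-1}n_c^{-j}(2h)^j=(h')^j/2$, the zero-ancilla block of $\mathcal V$ is $\mathcal D'/2$.

Let $\mathcal R=I-2|0\rangle\langle0|$ on all these ancillas. As in Ref. [17], direct expansion shows that $\mathcal A=-\mathcal V\mathcal R\mathcal V^\dagger\mathcal R\mathcal V$ has zero-ancilla block

$$\tfrac32\mathcal D'-\tfrac12\mathcal D'\mathcal D'^\dagger\mathcal D' .$$

Put $e=2^{-j_*}+1/n_c$. Since $\mathcal D'$ is within $e$ of a unitary, this block is within $O(e)$ of both that unitary and $\mathcal D$. Because $\mathcal A$ preserves norms,

$$\|\mathcal A(f\otimes|0\rangle)-\mathcal Df\otimes|0\rangle\|=O(\sqrt e)\,\|f\| .$$

For $f=\phi_{t_0}$, this is at most $\epsilon/(6r)$ with $j_*=\tilde O(1)$ and $n_c$ tame.

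Finally, $\mathcal U_{t_0+h}\mathcal A$ is a product of $\tilde O(1)$ cheap unitaries. We can thus digitize it with error at most $\epsilon/(6r)$ on $\phi_{t_0}\otimes|0\rangle$. Since $\mathcal U_{t_0+h}\chi_{t_0+h}=\phi_{t_0+h}$, adding these errors to Eq. (C2) proves the bound for queries to $v_t$.

**Queries to a potential.** We use Jordan's algorithm [20], assuming without loss of generality that $v_{\max}\ge1$. To a uniform superposition over $y\in\{0,\dots,n-1\}^d$, apply the phase

$$\exp\Big(2\pi i\,\frac{V_t(x+\zeta y)-V_t(x)}{4\zeta v_{\max}}\Big).$$

The result is within $O(\zeta\Lambda dn^2)$ of the product state with phases $e^{2\pi i\,y\cdot v_t(x)/(4v_{\max})}$. On that state, inverse Fourier transforms perform phase estimation. They return each component of $v_t(x)$ to error $O(v_{\max}b/n)$, except with probability $O(1/b)$. Tame choices of $b$, $n$ and $1/\zeta$ give any inverse-tame error and failure probability, using $O(1)$ queries.

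Our circuits use $v_t$ only to compute a phase, rotation or displacement, apply it, and uncompute it. Their error estimates hold for every sufficiently accurate computed value, and different outcomes occupy orthogonal branches of the workspace. Substituting Jordan's algorithm therefore adds, per subroutine, an error of the order of the square root of its failure probability. This can be absorbed in the digitization error. ∎

## Appendix D: Proof of Theorem 5

The hard flow first creates a small ripple in the density. It then shifts the ripple by a sum of hidden signs, encoded in disjoint bumps as in lower bounds for integration [14, 15]. Implied constants in this appendix depend only on $\sigma$ and $\alpha$.

Let $c_1\le1/4$ be a small constant, chosen below. Put $\eta=16\epsilon$, and let $k$ be the largest even integer with $\eta k^\sigma\le c_1$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

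**Creating the ripple.** For $t\le T/2$, put $e_t=\eta\,\vartheta(2t/T)$ and

$$p_t(x)=\frac{1+e_t\cos kx}{2\pi},\qquad v_t(x)=-\frac{\dot e_t\sin kx}{k(1+e_t\cos kx)} .$$

These satisfy the continuity equation. The field is odd, so it has mean zero and a periodic potential.

Its spatial derivatives of orders $j\le\sigma+1$ are $O(\eta k^{j-1})=O(c_1)$. The function $\Psi_t-\Psi_0$ and its first $\sigma$ derivatives are $O(\eta k^\sigma)=O(c_1)$. Each trajectory conserves $kx_t+e_t\sin kx_t$, so $kx_t$ is a smooth function of $e_t$ with bounded derivatives. The time derivatives of $x_t$ of orders $1,\dots,q+1$ are therefore $O(\eta/k)$.

**Shifting the ripple.** Fix a smooth periodic function $b$ with mean zero and $b=1$ on $[-2,2]$. For $z\in\{\pm1\}^n$ and $h=T/(2n)$, define, for $t\ge T/2$,

$$A(t)=\frac\theta k\sum_{i=1}^nz_i\,\vartheta\Big(\frac{t-T/2}{h}-i+1\Big),\qquad v_t(x)=\dot A(t)\,b(x).$$

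This field is also conservative. We will choose $n$ and $\theta\in(0,\pi/2]$ so that

$$\theta/k\le c_1h^{\alpha+1},\qquad Th^\alpha\le1 . \tag{D1}$$

Then $h\le1$, $|A|\le c_1$, and $A^{(j)}=O(c_1h^{\alpha+1-j})$ for $1\le j\le q+1$. In particular, $v_t$ and its first $\sigma+1$ spatial derivatives are $O(c_1)$.

The flow in this stage is the flow of $b$ for time $A(t)$. Its unitary action is uniformly bounded on the Sobolev space $\mathsf H^\sigma$, and changes the constant function by $O(|A|)$ in that norm. Hence $\||\hat p|^\sigma\Psi_t\|=O(c_1)$.

The chain rule gives $x_t^{(j)}=O(c_1h^{\alpha+1-j})$ for $1\le j\le q+1$. Since $\alpha+1-q\in(0,1]$,

$$|x_t^{(q)}-x_{t'}^{(q)}|=O(c_1)\,h^{\alpha+1-q}\min\{1,|t-t'|/h\}=O(c_1)\,|t-t'|^{\alpha+1-q}.$$

The two stages join smoothly. For small enough $c_1$, depending only on the fixed parameters, all these flows satisfy Definition 1 and have $v_{\max}\le1$.

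**A test function.** On $[-\pi/2,\pi/2]$, the final density is the ripple translated by $A(T)=\frac\theta k\sum_iz_i$. Define

$$f_z(x)=\mathbf 1\{|x|\le\pi/2\}\,\cos\Big(kx-\theta\sum_iz_i\Big).$$

Since $k$ is even, $\mathbb E_{p_T}f_z=\eta/4=4\epsilon$. The output $\mathsf X$ of a correct sampler must therefore satisfy

$$\mathbb Ef_z(\mathsf X)\ge2\epsilon\qquad\text{for every }z. \tag{D2}$$

At any given time, $v_t$ and its mean-zero potential depend on at most one sign $z_i$.

**Quantum algorithms.** Take $\theta=\pi/2$ and

$$n=\Big\lfloor\tfrac T2\,(2c_1k/\pi)^{1/(\alpha+1)}\Big\rfloor .$$

Then Eq. (D1) holds for small $\epsilon$. The entries of the query operator have degree at most one in $z$. After $R$ queries, the probability of any output event is thus a polynomial in $z$ of degree at most $2R$ [22].

However, $e^{-i\theta\sum_iz_i}=(-i)^n\prod_iz_i$. So $f_z(x)$ is a fixed function of $x$ times the parity of $z$. Parity is orthogonal to every polynomial of degree less than $n$. If $2R<n$, the left side of Eq. (D2) therefore averages to zero over $z$, a contradiction. Hence $R\ge n/2$, which is the quantum bound.

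**Classical algorithms.** For a small constant $c_2$, take

$$n=\Big\lfloor c_2T\big(k/\sqrt{\ln(1/\epsilon)}\big)^{1/(\alpha+1/2)}\Big\rfloor,\qquad\theta=2\sqrt{\ln(1/\epsilon)/n}.$$

The first condition in Eq. (D1) is equivalent to

$$n^{\alpha+1/2}\le c_12^{-\alpha-2}\,T^{\alpha+1}k/\sqrt{\ln(1/\epsilon)},$$

which holds for small $c_2$. The second condition and $\theta\le\pi/2$ hold for small $\epsilon$.

Choose $z$ uniformly, and let each query reveal the relevant sign. Suppose $R\le n/2$. Conditioned on the algorithm's randomness and transcript, its output is fixed, and at least $n/2$ signs remain independent and uniform. Therefore

$$|\mathbb Ef_z(\mathsf X)|\le(\cos\theta)^{n/2}\le e^{-n\theta^2/4}=\epsilon,$$

contradicting Eq. (D2). Hence $R>n/2$, which is the classical bound. ∎

## Appendix E: Proof of Corollary 1

**Regularity.** The hypotheses give (R1) and (R2) for $\sigma=2s$, and hence for every smaller $\sigma$ with the same constants. Let $\dot V_{\max}$ bound $|\partial_tV_t|$.

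For periodic functions, Landau's inequality states that $\|\nabla f\|_\infty^2\le2\|f\|_\infty\|D^2f\|_\infty$. Applied to $V_t-V_{t'}$, it gives

$$\|v_t-v_{t'}\|_\infty\le2\big(\Lambda\dot V_{\max}|t-t'|\big)^{1/2}.$$

Along a trajectory we also have

$$|v_t(x_t)-v_t(x_{t'})|\le v_{\max}\min\{2,\Lambda|t-t'|\}\le v_{\max}\big(2\Lambda|t-t'|\big)^{1/2}.$$

So (R3) holds with $\alpha=1/2$ and $M=2(\Lambda\dot V_{\max})^{1/2}+v_{\max}(2\Lambda)^{1/2}$.

Apply Theorem 1 with error $\epsilon/4$ and

$$\sigma=\min\big\{2s,\ \lceil\log_2((1+d\Lambda T)/\epsilon)\rceil\big\}.$$

This choice makes $\mathcal L$ logarithmic. The last factor in Eq. (6) is $O\big([(1+d\Lambda T)/\epsilon]^{1/(3s)}\big)$. Since $s\ge d/4$, we have $d^{1/(3s)}=O(1)$, and the query bound follows.

**Point values.** Let $g_t$ be the trigonometric interpolant of $\Psi_t$ on the grid of size $N'$. Lemma B5 of Ref. [1] states, in particular, that for $\Psi_t\in\mathsf C^{2s+2}$ with $s\ge(d+7)/4$,

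$$\|g_t-\Psi_t\|\le(Ld/N')^{2s+2}\|\nabla^{2s+2}\Psi_t\| .$$

By assumption, this is at most $e=\epsilon/12$.

Choose $N\ge N'$ large enough for Theorem 1, and such that $a=L/N$ satisfies $a\kappa\le\epsilon/8$. Apply a quantum Fourier transform, pad with empty high-frequency modes, and transform back. This isometry sends $|\psi_t\rangle$ to the normalized vector of values of $g_t$ on the fine grid.

Let $\mathbf g_t$ be that vector of values scaled by $a^{d/2}$. Its norm is $\|g_t\|$, so normalizing it changes it by at most $e$.

The vector $J^\dagger g_t$ is obtained from $\mathbf g_t$ by multiplying mode $k$ by $\prod_j\operatorname{sinc}(k_ja/2)$. This factor differs from $1$ by at most $\min\{1,a|k|\}$. Hence $\|\mathbf g_t-J^\dagger g_t\|\le e+a\kappa$. Finally, $\|J^\dagger g_t-J^\dagger\Psi_t\|\le e$.

The padded state is therefore within $3e+a\kappa$ of $J^\dagger\Psi_t$. Now pad $|\psi_0\rangle$, run the circuit of Theorem 1, and undo the padding. The total error is at most $2(3e+a\kappa)+\epsilon/4\le\epsilon$. ∎
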